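\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\bar\varepsilon}
\newcommand{\bj}{\bar\jmath}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bO}{\boldsymbol{\Omega}}

\begin{document}

\title{Exact Age and Peak Age Distributions in Multipath Communications with Erasures and Reordering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multipath transmission can keep the picture shown to a Virtual Reality (VR) user fresh. However, when packets are lost and frames overtake each other, the known formulas for the Peak Age of Information (PAoI) of periodic traffic are only bounds. This paper derives the exact distributions of the age and the PAoI for any number of independent order-preserving paths with independent erasures, any periodic schedule, and any monotone decoding rule, provided that system times have densities. Both distributions depend on the queues only through the marginal laws of the system times. For $D/M/1$ paths, the PAoI density is given by a matrix commutator, and a related formula covers synchronized exponential paths with finite drop-oldest buffers. We obtain the exact tail exponent when system times have exponential tails. On identical $D/M/1$ paths with erasure probability $\eps\in(0,1)$, uncoded transmission at load $(1-\eps)/\ln(1/\eps)$ attains an exponent that feedback and preemption cannot improve. Finally, on two identical $D/M/1$ paths, alternating has a stochastically smaller PAoI than replication at the same load, for every erasure probability.
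\end{abstract}

\section{Introduction}

A wireless VR headset is useful only while the picture it shows is recent. Since a single radio link can stall or lose packets, frames are often spread over several links. The transmitter can alternate between them, send a copy on each, or encode every frame into smaller packets, and each choice strikes a different balance between load and protection.

The Age of Information (AoI)~\cite{kaul} is the time elapsed since the frame on display was generated, and the PAoI is its value just before that frame is replaced. Chiariotti, Soret, and Popovski~\cite{csp} studied the PAoI of four schemes over two $D/M/1$ queues with erasures. Their analysis covers error-free paths, as well as lossy paths on which frames are decoded in order. The remaining cases were left open. For alternating transmission with erasures they give a lower bound, and their formula for replication neglects overtaking. Their later work on $N$ paths~\cite{csp3} also relies on in-order decoding.

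In this work, we remove this restriction. The key observation is that a peak is caused by a single departure. At that instant, the only relevant information about any other path is which packet will leave it next, so the order of past deliveries never needs to be enumerated. Our results are the following.
\begin{itemize}
\item Theorem~\ref{th:main} gives the exact AoI and PAoI distributions for $N$ independent order-preserving paths with independent erasures and absolutely continuous system times. The schedule is any periodic one, and the decoding rule any monotone one.
\item Theorem~\ref{th:markov} reduces this to one matrix formula for $D/M/1$ paths, and Corollary~\ref{co:two} settles the open cases of~\cite{csp} in elementary form. Theorem~\ref{th:buffer} solves the finite-buffer model of~\cite{csp3} for every buffer size and code.
\item Theorem~\ref{th:tail} gives the tail exponent when system times have exponential tails. Theorem~\ref{th:load} finds the load that maximizes it for uncoded $D/M/1$ paths, with a converse for all causal transmitters.
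\item It was observed numerically in~\cite{csp} that alternating can outperform replication. Theorem~\ref{th:order} shows that, on two identical $D/M/1$ paths at equal load, it is at least as good at every percentile of the PAoI and for all parameters.
\end{itemize}

Sec.~\ref{sec:rel} reviews earlier work, and Sec.~\ref{sec:model} defines the system. The distributions are derived in Sec.~\ref{sec:dist}, their tails in Sec.~\ref{sec:tail}, and the comparison between schemes in Sec.~\ref{sec:order}. Sec.~\ref{sec:num} gives numerical examples, and Sec.~\ref{sec:end} concludes.

\section{Related work}\label{sec:rel}

\subsection{Multipath multimedia communications}

The alternating, replicated, split, and coded schemes that we use as examples are those of~\cite{csp}. The last is based on Multiple Description Coding (MDC)~\cite{mdc}, in which one packet yields a low-quality frame and two yield the full-quality one.

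The closest extension is~\cite{csp3}, where any $K$ out of $N$ packets decode a frame and each path stores up to $L$ packets. It derives the PAoI distribution for $L=1$. Its expressions for $L=2$ and $L=\infty$ assume in-order decoding, which is guaranteed if $N<2K$, and are described there as upper bounds when $N\ge 2K$. The PAoI for larger finite buffers is left to simulation.

\subsection{Queuing models}

Parallel queues with simultaneous deterministic arrivals were analyzed in~\cite{pz}. For age metrics, overtaking between parallel servers was studied by Kam \emph{et al.}~\cite{kam}, and the optimality of preemptive policies with exponential servers by Bedewy \emph{et al.}~\cite{bss}.

Fidler \emph{et al.}~\cite{fidler} derive AoI tail bounds for lossless parallel queues, using the fact that the age of an uncoded system is the minimum of the ages of its paths. This identity fails when packets from several paths must be combined, and it does not by itself give the PAoI. Rossi \emph{et al.}~\cite{rossi} recently computed the exact average AoI of two lossless $M/M/1$ queues with random splitting or duplication.

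\subsection{Age of Information}

Inoue \emph{et al.}~\cite{inoue} relate the distributions of the age, the peak age, and the delay of relevant packets by a level-crossing argument. Our balance equation~\eqref{eq:balance} is a per-frame form of their relation. Champati \emph{et al.}~\cite{champati} express the age violation probability under periodic arrivals through the departure time of one tagged packet. We extend this viewpoint to several paths and combine it with a count of pivotal packets, in the spirit of Russo's formula~\cite{russo}. To our knowledge, the resulting exact distributions, the optimal load, and the PAoI ordering below are new.

\section{System model}\label{sec:model}

Frame $i\in\mathbb Z$ is generated at time $i\tau$, and one packet is sent on each path in a set $S_i\subseteq\{1,\dots,N\}$. The frame is decoded as soon as the set of paths that have delivered it without erasure belongs to $\mathcal D_i$, an upward-closed family of nonempty subsets of $S_i$. The pairs $(S_i,\mathcal D_i)$ repeat with period $P$, every path is used, and some $\mathcal D_i$ is nonempty. For $N=2$, this includes:
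\begin{itemize}
\item \emph{alternating} transmission, where $S_i$ is $\{1\}$ or $\{2\}$ according to the parity of $i$;
\item \emph{replicated} transmission and low-quality MDC, where both paths are used and either packet suffices;
\item \emph{split} transmission and full-quality MDC, where both packets are needed.
\end{itemize}
It also includes $(K,N)$ erasure codes and weighted round-robin schedules.

Let $I_j=\{i:j\in S_i\}$, and let $d_{i,j}$ be the time at which the packet of frame $i\in I_j$ leaves path $j$. The packet is then erased with probability $\eps_j\in[0,1)$, and we write $\be_j=1-\eps_j$. Except in Sec.~\ref{sec:buffer}, we assume the following.
\begin{itemize}
\item[(A1)] Each path preserves order: $d_{i,j}$ is strictly increasing in $i\in I_j$.
\item[(A2)] The system time $d_{i,j}-i\tau\ge0$ has a density $f_{i,j}$ and a distribution function $F_{i,j}$, which are $P$-periodic in $i$.
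\item[(A3)] The $N$ departure sequences and all the erasure indicators are mutually independent.
\end{itemize}
System times on the same path may be dependent in any way. For example, a path can be a stable First Come First Serve (FCFS) queue in steady state, with independent service times drawn from any density.

We call path $j$ \emph{Markovian} if it is a stationary $D/M/1$ queue with interarrival time $T_j$, service rate $\mu_j$ for the packet size in use, and load $\rho_j=1/(\mu_jT_j)<1$. Its system time is then exponential~\cite{kleinrock}, with rate
\begin{equation}\label{eq:theta}
\theta_j=\mu_j(1-\sigma_j),\qquad\text{where }\sigma_j\in(0,1)\text{ solves }\sigma_j=e^{-\mu_jT_j(1-\sigma_j)}.
\end{equation}
In particular, $\sigma_j=e^{-\theta_jT_j}$.

Let $R_i\le\infty$ be the decoding time of frame $i$, and let $M_i=\min_{k>i}R_k$. Infinitely many frames are decoded, so $M_i$ is almost surely finite. Frame $i$ is \emph{on display} during $[R_i,M_i)$, and the AoI is then $A(t)=t-i\tau$. The frame is \emph{relevant} if $R_i<M_i$, and its peak age is then $M_i-i\tau$.

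We denote by $A$ the AoI at a time chosen uniformly over one period of the schedule. The PAoI $\Delta$ is defined by
\begin{equation}\label{eq:def}
\Pr(\Delta>x)=\frac1c\sum_{i=1}^P\Pr(R_i<M_i,\ M_i-i\tau>x),\qquad c=\sum_{i=1}^P\Pr(R_i<M_i).
\end{equation}
In an ergodic system, this is the long-run fraction of peaks that exceed $x$.

Finally, for a set of paths $B$, let $q_k(B)$ be the probability that the erasures make it impossible to decode frame $k$ from its packets on $B\cap S_k$, and let $\bar q_k=1-q_k$. The function $q_k$ is nonincreasing in $B$, with $q_k(\emptyset)=1$.

\section{Analysis: Age and peak age distributions}\label{sec:dist}

\subsection{General Paths}

Let $V_j(t)=\min\{k\in I_j:d_{k,j}>t\}$ be the next frame to leave path $j$, and let $k^-$ be the element of $I_j$ before $k$. By (A1), the event $\{d_{k,j}\le t\}$ is contained in $\{d_{k^-,j}\le t\}$. Hence
\begin{equation}\label{eq:w}
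\Pr(V_j(t)=k)=F_{k^-,j}(t-k^-\tau)-F_{k,j}(t-k\tau)=:w_{k,j}(t).
\end{equation}
For $\bv\in I_1\times\dots\times I_N$, let $\bv^{(j)}$ be obtained by advancing $v_j$ to the next element of $I_j$, and define
\begin{equation}
B_k(\bv)=\{j:v_j>k\},\qquad
\pi_i(\bv)=\bar q_i(B_i(\bv))\prod_{k>i}q_k(B_k(\bv)).
\end{equation}

\begin{theorem}\label{th:main}
Assume (A1)--(A3). For $x\ge0$ and $t=i\tau+x$, let
\begin{align}
\Psi_i(x)&=\sum_{\bv}\pi_i(\bv)\prod_{l=1}^Nw_{v_l,l}(t),\label{eq:Psi}\\
a_i(x)&=\sum_{j=1}^N\ \sum_{\bv:\,v_j>i}\big[\pi_i(\bv)-\pi_i(\bv^{(j)})\big]f_{v_j,j}(t-v_j\tau)\prod_{l\ne j}w_{v_l,l}(t),\label{eq:a}\\
b_i(x)&=\sum_{j\in S_i}\ \sum_{\bv:\,v_j=i}\big[\pi_i(\bv^{(j)})-\pi_i(\bv)\big]f_{i,j}(x)\prod_{l\ne j}w_{v_l,l}(t).\label{eq:b}
\end{align}
The AoI and the PAoI have densities
\begin{equation}\label{eq:dens}
p_A(x)=\frac1{P\tau}\sum_{i=1}^P\Psi_i(x),\qquad
p_\Delta(x)=\frac1c\sum_{i=1}^Pa_i(x),
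\end{equation}
where $c=\sum_{i=1}^P\int_0^\infty a_i=\sum_{i=1}^P\int_0^\infty b_i$. Moreover,
\begin{equation}\label{eq:balance}
\Psi_i(x)=\int_0^x\big(b_i(y)-a_i(y)\big)\,dy.
\end{equation}
In particular, both distributions depend on the departure sequences only through the marginal laws $F_{k,j}$.
\end{theorem}

\begin{proof}
If $\mathbf V(t)=\bv$, the packets of frame $k$ that have departed are those on $B_k(\bv)\cap S_k$. Let $\xi_i(\bv)$ be the indicator that, with these packets, frame $i$ is decodable and no later frame is. It is a function of the erasures alone, and its mean is $\pi_i(\bv)$, because different frames have independent erasures.

Frame $i$ is on display at time $t$ exactly when $\xi_i(\mathbf V(t))=1$. By (A3) and~\eqref{eq:w}, this has probability $\Psi_i(x)$. These functions are $P$-periodic in $i$, and averaging over a period gives $p_A$.

Almost surely, no two departures coincide. Frame $i$ is therefore relevant if and only if $\xi_i(\mathbf V(\cdot))$ switches from 1 to 0 at some departure. This departure is unique, occurs at $M_i$, and belongs to a frame $k>i$.

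Fix $k>i$ and $j\in S_k$, and condition on $d_{k,j}=t$. By (A1), $V_j$ jumps at time $t$ from $k$ to the next element of $I_j$, whatever the other departure times on path $j$ are. By (A3), the erasures and the other paths keep their unconditional law. The other coordinates of $\mathbf V(t)$ thus have laws~\eqref{eq:w}, and they almost surely do not jump at $t$. The departure only adds a packet of a frame newer than $i$, so $\xi_i(\bv^{(j)})\le\xi_i(\bv)$. The probability of a switch from state $\bv$ is then
\[
\mathbb E\big[\xi_i(\bv)-\xi_i(\bv^{(j)})\big]=\pi_i(\bv)-\pi_i(\bv^{(j)}).
\]
Integrating against the density of $d_{k,j}$ and summing over $(k,j)$ shows that $a_i$ is the density of $M_i-i\tau$ on the event $\{R_i<M_i\}$. With~\eqref{eq:def}, this gives $p_\Delta$.

A switch from 0 to 1 can only occur at a departure of frame $i$, and for such a departure $\xi_i(\bv^{(j)})\ge\xi_i(\bv)$. The same argument shows that $b_i$ is the density of $R_i-i\tau$ on $\{R_i<M_i\}$. This gives the second expression for $c$. Finally, the frame is on display when the first switch has occurred and the second has not, which is~\eqref{eq:balance}.
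\end{proof}

The sums are effectively finite: $w_{k,l}(t)=0$ if $k^-\tau\ge t$, and all values $v_l\le i$ give the same $\pi_i$ and can be merged.

The theorem also has a useful consequence. If all packets on path $j$ have the same system time law $F_j$, we can draw independent variables $E_j\sim F_j$ once and set $d_{k,j}=k\tau+E_j$ for every $k$. This \emph{frozen system} has no queues, but it satisfies (A1)--(A3) with the same marginals. It therefore has the same $\Psi_i$, $a_i$, and $b_i$ as the real one.

\subsection{Markovian Paths}

We index vectors and matrices by the subsets of $\{1,\dots,N\}$. Let $\bG$ be the generator of the Markov chain that moves from $B$ to $B\cup\{j\}$ at rate $\theta_j$, for each $j\notin B$. Let $\mathbf e$ be the unit row vector of $\emptyset$, let $\bar{\mathbf q}_i$ be the column vector with entries $\bar q_i(B)$, and set
\[
\mathbf W_k=\operatorname{diag}\big(q_k(B)\big)\,e^{\bG\tau},\qquad
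\mathbf U_{i,m}=\mathbf W_{i+m}\cdots\mathbf W_{i+1},\qquad \mathbf U_{i,0}=\mathbf I.
\]

\begin{theorem}\label{th:markov}
Assume (A3), and let all paths be Markovian. For $x=m\tau+u$, with integer $m\ge0$ and $0\le u<\tau$,
\begin{align}
p_A(x)&=\frac1{P\tau}\sum_{i=1}^P\mathbf e\,e^{\bG u}\,\mathbf U_{i,m}\,\bar{\mathbf q}_i,\\
p_\Delta(x)&=\frac1c\sum_{i=1}^P\mathbf e\,e^{\bG u}\big(\mathbf U_{i,m}\bG-\bG\mathbf U_{i,m}\big)\bar{\mathbf q}_i.\label{eq:comm}
\end{align}
If $P=1$, then $\mathbf U_{i,m}=\mathbf W^m$ and $c=\mathbf e\big(\int_0^\tau e^{\bG u}du\big)(\mathbf I-\mathbf W)^{-1}\bG\bar{\mathbf q}$.
\end{theorem}

\begin{proof}
In the frozen system, $B(y)=\{j:E_j\le y\}$ is a Markov chain with generator $\bG$, started at $\emptyset$. A frame of age $y$ has left exactly those of its paths that lie in $B(y)$. When frame $i$ has age $x$, frames $i+m,\dots,i+1$ have ages $u,u+\tau,\dots,x-\tau$. The Markov property gives
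\[
\Psi_i(x)=\mathbb E\Big[\bar q_i(B(x))\prod_{n=1}^mq_{i+n}(B(x-n\tau))\Big]=\mathbf e\,e^{\bG u}\mathbf U_{i,m}\bar{\mathbf q}_i.
\]
Frame $i$ becomes decodable at age $x$ through a jump of the chain at $x$. In state $B$, this happens at rate
\[
\sum_{j\notin B}\theta_j\big[\bar q_i(B\cup\{j\})-\bar q_i(B)\big]=(\bG\bar{\mathbf q}_i)(B).
\]
The later frames contribute the same factors as before, so $b_i(x)=\mathbf e\,e^{\bG u}\mathbf U_{i,m}\bG\bar{\mathbf q}_i$. By~\eqref{eq:balance}, $a_i=b_i-\Psi_i'$ almost everywhere, which yields~\eqref{eq:comm}.

For $P=1$, the matrix $\mathbf W$ is triangular, with diagonal entries $q(B)\exp(-\tau\sum_{j\notin B}\theta_j)<1$. Integrating $b_i$ and summing the geometric series gives $c$.
\end{proof}

For a $(K,N)$ code on identical paths, only $n=|B|$ matters. The matrices then have size $N+1$, the chain moves from $n$ to $n+1$ at rate $(N-n)\theta$, and $q(n)=\Pr(\mathrm{Bin}(n,\be)<K)$. No relation between $K$ and $N$ is needed beyond $K\le N$.

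\subsection{Two-Path Schemes}

Consider two Markovian paths with a common interarrival time $T$, and write $\bj=3-j$. Define
\[
G_{k,j}=\sum_{m=0}^k\eps_j^m\sigma_j^{k-m},\qquad G_{-1,j}=0,\qquad
\kappa_j=\frac{\theta_j}{\theta_1+\theta_2}\cdot\frac{\be_j}{1-\eps_j\sigma_{\bj}}.
\]
For $y=kT+u$, with integer $k\ge-1$ and $0\le u<T$, let (with $0^0=1$)
\begin{align}
h_j(y)&=\eps_j^{k+1}+\be_je^{-\theta_ju}G_{k,j},\label{eq:h}\\
J_j(y)&=\kappa_j\eps_j^{k+1}e^{-\theta_{\bj}(T-u)}+\frac{\theta_j}{\theta_1+\theta_2}\be_je^{-\theta_ju}G_{k,j}.\label{eq:J}
\end{align}

\begin{corollary}\label{co:two}
For alternating transmission ($T=2\tau$) and replicated transmission ($T=\tau$), we have $\Pr(\Delta>x)=H(x)/H(0)$ for $x\ge0$, where
\begin{align}
H^{\rm alt}(x)&=\sum_{j=1}^2\be_j\Big[h_j(x-T)\,h_{\bj}(x-T/2)-e^{-\theta_jx}J_{\bj}(x-T/2)\Big],\label{eq:alt}\\
H^{\rm rep}(x)&=(1-\eps_1\eps_2)\,h_1(x-T)\,h_2(x-T)-\sum_{j=1}^2\be_j\eps_{\bj}\,e^{-\theta_jx}J_{\bj}(x-T).\label{eq:rep}
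\end{align}
\end{corollary}

\begin{proof}
We work in the frozen system. Let $Z_j$ be the time from the generation of a given packet on path $j$ until the first unerased departure among that packet and its successors. It equals $E_j+mT$ with probability $\be_j\eps_j^m$, so $\Pr(Z_j>y)=h_j(y)$. Also, $\Pr(Z_j<E_{\bj})=\mathbb E[e^{-\theta_{\bj}Z_j}]=\kappa_j$.

Next, $J_j(y)=\Pr(y<Z_j<y+E_{\bj})$. Indeed, with probability $\eps_j^{k+1}$ the first $k+1$ packets are erased, and $Z_j-y$ is then distributed as $T-u+Z_j$. On the rest of the event $\{Z_j>y\}$, the residual $Z_j-y$ is exponential with rate $\theta_j$. These two cases give the two terms of~\eqref{eq:J}.

For alternating transmission, suppose that frame 0 uses path $j$ and is not erased. Then $M_0=\min(T+Z_j,\,T/2+Z_{\bj})$, where each $Z$ refers to the next packet on its path. This exceeds $x$ with probability $h_j(x-T)h_{\bj}(x-T/2)$. Since $E_j<T+Z_j$, the event that $M_0>x$ but the frame is not relevant is $\{x<T/2+Z_{\bj}<E_j\}$. By the memoryless property, it has probability $e^{-\theta_jx}J_{\bj}(x-T/2)$. Subtracting and summing over $j$ gives~\eqref{eq:alt}.

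For replicated transmission, $M_0=T+\min(Z_1,Z_2)$, independently of the erasures of frame 0. The frame is always relevant if both copies survive. If only the copy on path $j$ survives, we must subtract the event $\{x<T+Z_{\bj}<E_j\}$. This gives~\eqref{eq:rep}.
\end{proof}

Low-quality MDC follows~\eqref{eq:rep}, with the service rates scaled by the packet size.

\subsection{Finite Buffers}\label{sec:buffer}

We now take the model of~\cite{csp3}. Every frame uses all paths with the same decoding rule, so we drop the frame index. Service is FCFS and exponential, and services and erasures are independent. Each path holds at most $L$ packets, and an arrival to a full path expels the oldest one.

Let $\bz\in\{0,\dots,L\}^N$ be the vector of queue lengths. Let $\bO$ be the generator that decreases each $z_j\ge1$ by one at rate $\mu_j$, giving the state $\bz-\mathbf 1_j$. Let $\mathbf C$ be the transition matrix of an arrival, $z_j\mapsto\min(z_j+1,L)$. The steady state just before an arrival is the stationary row vector $\boldsymbol\phi$ of $\mathbf Ce^{\bO\tau}$, which is unique because the empty state is reachable from every state. With $\hat B_n(\bz)=\{j:z_j\le n\}$, define $\mathbf D=\operatorname{diag}\big(q(\hat B_{L-1}(\bz))\big)$ and
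\begin{align*}
\psi_m(\bz)&=\bar q(\hat B_m(\bz))\prod_{n=0}^{m-1}q(\hat B_n(\bz)),&\boldsymbol\alpha_m&=\boldsymbol\phi\mathbf C,&&m<L,\\
\psi_m(\bz)&=\prod_{n=0}^{L-1}q(\hat B_n(\bz)),&\boldsymbol\alpha_m&=\boldsymbol\phi(\mathbf I-\mathbf D)\mathbf C\big(e^{\bO\tau}\mathbf{DC}\big)^{m-L},&&m\ge L.
\end{align*}
Finally, let $\chi_m(\bz)=\sum_{j:\,1\le z_j\le m}\mu_j\big[\psi_m(\bz)-\psi_m(\bz-\mathbf 1_j)\big]$.

\begin{theorem}\label{th:buffer}
In this model, for $x=m\tau+u$ with integer $m\ge0$ and $0\le u<\tau$,
\begin{equation}
p_A(x)=\frac1\tau\,\boldsymbol\alpha_me^{\bO u}\boldsymbol\psi_m,\qquad
p_\Delta(x)=\frac1c\,\boldsymbol\alpha_me^{\bO u}\boldsymbol\chi_m,
\end{equation}
where $c$ is the normalizing constant.
\end{theorem}

\begin{proof}
Path $j$ always holds the $z_j$ most recent packets, so a packet of frame $k$ can only be expelled by the arrival of frame $k+L$. Two facts follow. First, a frame with $n<L$ successors has been served exactly on the paths in $\hat B_n(\bz)$. Second, the set of paths that ever serve frame $k$ is $\hat B_{L-1}(\bz)$, evaluated just before arrival $k+L$.

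Given the queue trajectories, the decoding events of different frames are independent. If $m<L$, frame $i$ is thus on display at age $x$ with conditional probability $\psi_m(\bz)$, and $\bz$ has law $\boldsymbol\phi\mathbf Ce^{\bO u}$. If $m\ge L$, the success of frame $i$ contributes $\mathbf I-\mathbf D$ just before arrival $i+L$. The failure of each of the next $m-L$ frames contributes $\mathbf D$ just before one of the following arrivals, and the $L$ newest frames contribute $\psi_m$. This gives $p_A$.

Only a service completion of a newer frame can end the display of frame $i$. A completion on path $j$ has rate $\mu_j$ and belongs to a newer frame exactly when $1\le z_j\le m$. As in Theorem~\ref{th:main}, it can only decrease the display indicator. The probability of a switch is then the decrease in the conditional mean of that indicator, and replacing $\psi_m$ by $\chi_m$ gives the density of the peak.
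\end{proof}

\section{Analysis: Worst-case performance}\label{sec:tail}

\subsection{Tail Exponent}

A large age can be caused by congestion on some paths and by a run of erasures on the others. The next result shows that the cheapest such combination determines the tail.

\begin{theorem}\label{th:tail}
Assume (A1)--(A3), and that $1-F_{k,j}(y)=e^{-\theta_jy+o(y)}$ for all $j$ and $k\in I_j$, with $0<\theta_j<\infty$. Then $\Pr(A>x)$ and $\Pr(\Delta>x)$ are both of the form $e^{-\gamma x+o(x)}$, where
\begin{equation}\label{eq:gamma}
\gamma=\min_{B\subseteq\{1,\dots,N\}}\gamma(B),\qquad
\gamma(B)=\sum_{j\notin B}\theta_j+\frac1{P\tau}\sum_{k=1}^P\ln\frac1{q_k(B)}.
\end{equation}
\end{theorem}

\begin{proof}
We have $0<\gamma<\infty$, since some frame is decodable and $\gamma(\emptyset)=\sum_j\theta_j$. Let $t=i\tau+x$, $m=\lfloor x/\tau\rfloor$, and $B_k=B_k(\mathbf V(t))$. We first estimate
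\[
\Phi_i(x):=\Pr(M_i>t)=\mathbb E\prod_{k=i+1}^{i+m}q_k(B_k).
\]

For the lower bound, let $B$ attain the minimum. Consider the event that, on every path $j\notin B$, the first packet after frame $i$ has not left by time $t$. It has probability $\exp(-x\sum_{j\notin B}\theta_j+o(x))$, and on it $q_k(B_k)\ge q_k(B)$ for all $k>i$. Hence $\Phi_i(x)\ge e^{-\gamma x+o(x)}$.

For the upper bound, fix $0<\delta<\min_j\theta_j$. There is a constant $C\geq 1$ such that $1-F_{k,j}(y)\le Ce^{-(\theta_j-\delta)y}$ for all $k,j,y$. The sets $B_{i+1}\supseteq\dots\supseteq B_{i+m}$ form one of at most $(m+1)^N$ sequences. If path $j$ is missing from $n_j\ge1$ of the sets, a specified packet of age at least $(n_j-1)\tau$ has not left that path. By independence, each sequence contributes at most
\[
C'e^{N\delta x}\prod_{k=i+1}^{i+m}\Big[q_k(B_k)\exp\Big(-\tau\sum_{j\notin B_k}\theta_j\Big)\Big],
\]
where $C'$ does not depend on $x$. Every factor in the product is at most 1, and $P$ consecutive factors with the same set $B$ multiply to $e^{-P\tau\gamma(B)}$. Since the set changes at most $N$ times, the product is at most $e^{-\gamma\tau(m-(N+1)P)}$. Letting $\delta\to0$ gives $\Phi_i(x)=e^{-\gamma x+o(x)}$.

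The claim for $A$ follows from $\Pr(A>x)=\frac1{P\tau}\sum_{i=1}^P\int_0^\tau\Phi_i(x+u)\,du$. For $\Delta$, a frame on display at age $y\ge x$ is relevant and has a peak above $x$. Averaging over $y\in[x,2x]$, we get
\[
\frac{P\tau}x\Pr(x<A\le2x)\le c\Pr(\Delta>x)\le\sum_{i=1}^P\Phi_i(x).
\]
Both sides are $e^{-\gamma x+o(x)}$.
\end{proof}

\subsection{Optimal Load}

We call a scheme \emph{uncoded} if each packet suffices to decode its frame.

\begin{theorem}\label{th:load}
Consider an uncoded scheme on independent Markovian paths with $0<\eps_j<1$, and let $\Lambda=\sum_j\mu_j\be_j$. Then
\begin{equation}\label{eq:unc}
\gamma=\sum_{j=1}^N\min\Big\{\theta_j,\frac{\ln(1/\eps_j)}{T_j}\Big\}\le\Lambda,
\end{equation}
with equality if and only if $\rho_j=\be_j/\ln(1/\eps_j)$ for every $j$.

Conversely, take any causal transmitter that uses servers with these rates and erasure probabilities, possibly with feedback, dropping, and preemption. Its age at any time, and each peak after the first delivery, exceed $x$ with probability at least $e^{-\Lambda x}$.
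\end{theorem}

\begin{proof}
Here $q_k(B)=\prod_{j\in B\cap S_k}\eps_j$, so $\gamma(B)=\sum_{j\notin B}\theta_j+\sum_{j\in B}\ln(1/\eps_j)/T_j$. Minimizing path by path gives the expression for $\gamma$.

By~\eqref{eq:theta}, $\theta_j=\ln(1/\sigma_j)/T_j$, and $T_j=\ln(1/\sigma_j)/(\mu_j(1-\sigma_j))$ is strictly decreasing in $\sigma_j$. Let $T_j^*=\ln(1/\eps_j)/(\mu_j\be_j)$ be its value at $\sigma_j=\eps_j$. If $T_j<T_j^*$, the $j$-th term of~\eqref{eq:unc} is $\mu_j(1-\sigma_j)<\mu_j\be_j$. If $T_j\ge T_j^*$, it is $\ln(1/\eps_j)/T_j\le\mu_j\be_j$, with equality only at $T_j^*$.

For the converse, we use the standard representation of server $j$ as a Poisson clock of rate $\mu_j$. Each ring completes the packet in service, if there is one, and is marked as erased with probability $\eps_j$. The unerased rings of all servers form a Poisson process of rate $\Lambda$, and the display can only change at these rings. If none occurs in $[t-x,t]$, then $A(t)>x$. Moreover, each change of display is a stopping time, and the next peak is at least the wait until the next unerased ring, which is exponential with rate $\Lambda$.
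\end{proof}

On identical paths, round-robin transmission with $\tau=T^*/N$ attains $\Lambda$, without any feedback. On unequal paths, commensurate periods close to the $T_j^*$ approach it.

The same maximization ranks the four schemes of~\cite{csp}. Take two identical paths with rate $\mu$ for a full frame. MDC with coding rate $\eta$ has service rate $2\eta\mu$, and splitting corresponds to $\eta=1$. If both packets are needed, \eqref{eq:gamma} reduces to $\min\{\theta,\,-\ln(1-\be^2)/\tau\}$, which is the exponent of one path with erasure probability $1-\be^2$. The best exponents over $\tau$ are therefore
\[
\begin{array}{c|c|c|c}
\text{Alternating, replicated}&\text{Split}&\text{MDC, low quality}&\text{MDC, full quality}\\\hline
2\mu\be&2\mu\be^2&4\eta\mu\be&2\eta\mu\be^2
\end{array}
\]

\section{Analysis: Alternating and replicated transmission}\label{sec:order}

The tail exponent does not separate alternating from replication, but the full distributions do. We compare the two at \emph{equal load}: each path receives a full frame every $T$. Replication sends the same frame on all paths, while alternating uses them in turn, with $\tau=T/N$.

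\begin{theorem}\label{th:order}
Assume (A1)--(A3), and let path $j$ have the same system time law $F_j$ and erasure probability $\eps_j$ under both schemes. At equal load, for every $x\ge0$:
\begin{enumerate}
\item[(a)] $\Pr(A^{\rm alt}>x)\le\Pr(A^{\rm rep}>x)$;
\item[(b)] $\Pr(\Delta^{\rm alt}>x)\le\Pr(\Delta^{\rm rep}>x)$ if all paths are Markovian and error-free;
\item[(c)] $\Pr(\Delta^{\rm alt}>x)\le\Pr(\Delta^{\rm rep}>x)$ if there are two identical Markovian paths, for every $\eps\in[0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Let $h_j(y)=\Pr(Z_j>y)$ as in the proof of Corollary~\ref{co:two}, now with $E_j\sim F_j$. Let $U_j$ be the time from $t-x$ to the next generation on path $j$. For uniform $t$, each $U_j$ is uniform on $[0,T)$, and
\[
\Pr(A>x)=\mathbb E\prod_jh_j(x-U_j)=\int_{[0,1]^N}\Pr\Big(\bigcap_j\{h_j(x-U_j)>y_j\}\Big)\,d\mathbf y.
\]
Each event confines $U_j$ to an interval ending at $T$. The probability of the intersection is at most the smallest of the individual probabilities. Equality holds when all the $U_j$ coincide, as they do under replication. This is the classical rearrangement inequality of~\cite{lorentz}.
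\end{proof}

\begin{proof}[Proof of (b)]
In the frozen system, $E_{\min}=\min_jE_j$ is independent of the differences $E_j-E_{\min}$. These differences determine which frames are relevant. Under alternating, the fastest path carries a new frame within $T$ of any frame, so every peak is at most $T+E_{\min}$. By~\eqref{eq:def} and independence, $\Pr(\Delta^{\rm alt}>x)\le\Pr(T+E_{\min}>x)$. Under replication, every peak equals $T+E_{\min}$.
\end{proof}

\begin{proof}[Proof of (c)]
We assume $\eps>0$, as (b) covers $\eps=0$. Drop the path index and set $r=\sqrt\sigma$, so that $\kappa=\be/(2(1-\eps\sigma))$. Dividing~\eqref{eq:alt} and~\eqref{eq:rep} by $2\be$ gives the continuous nonincreasing functions
\begin{align*}
X(x)&=h(x-T)h(x-T/2)-e^{-\theta x}J(x-T/2),&X(0)&=1-\kappa r,\\
Y(x)&=\tfrac{1+\eps}2h(x-T)^2-\eps e^{-\theta x}J(x-T),&Y(0)&=\tfrac{1+\eps}2-\eps\kappa\sigma=1-\kappa.
\end{align*}
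We must show that $\lambda Y-X\ge0$, where $\lambda=X(0)/Y(0)$. Put $\beta=\be+2\eps(1-\sigma)$ and $\beta'=\be+2\eps(1-r)\le\beta$. Then
\begin{equation}\label{eq:omega}
\lambda=1+\frac{\be(1-r)}\beta,\qquad
\omega:=1-\lambda\frac{1+\eps}2=\frac{\be r\beta'}{2\beta}\in\Big[0,\frac{\be r}2\Big].
\end{equation}

Write $x=kT+u$ with $0\le u<T$, and set
\[
v=e^{-\theta u},\qquad\zeta=G_{k-1}/\sigma^k\ge0,\qquad g(v)=\eps-\sigma+\be v.
\]
The function $g$ is increasing, with $g(\sigma)=\eps(1-\sigma)$, $g(r)=(1-r)(\eps+r)$, and $g(1)=1-\sigma$. Thus $0\le g\le2(1-r)$ on $[\sigma,1]$. We also have
\[
\eps^k=\sigma^k(1+(\eps-\sigma)\zeta),\qquad G_k=\sigma^k(1+\eps\zeta).
\]
Substituting in~\eqref{eq:h} and~\eqref{eq:J} gives $h(x-T)=\sigma^k(1+g(v)\zeta)$ and
\[
\sigma^{-2k}Y=\tfrac{1+\eps}2(1+g(v)\zeta)^2-\eps\kappa\sigma(1+(\eps-\sigma)\zeta)-\tfrac12\eps\be v^2\zeta.
\]
We will show that $\sigma^{-2k}(\lambda Y-X)$ is a quadratic polynomial in $\zeta$ with nonnegative coefficients.

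\emph{First case: $u\le T/2$, i.e., $v\in[r,1]$.} Here
\[
\sigma^{-2k}X=(1+g(v)\zeta)(1+g(rv)\zeta)-\kappa r(1+(\eps-\sigma)\zeta)-\tfrac12\be rv^2\zeta.
\]
The constant terms cancel, so $\sigma^{-2k}(\lambda Y-X)=C_1(v)\zeta+C_2(v)\zeta^2$. The quadratic coefficient is
\[
C_2(v)=g(v)\big[(1-\omega)g(v)-g(rv)\big]=g(v)\big[\be(1-r)v-\omega g(v)\big].
\]
It is nonnegative, because $\omega g(v)\le\be r(1-r)$ and $v\ge r$. Collecting the terms in $\eps-\sigma$, $v$, and $v^2$, the linear coefficient is
\[
C_1(v)=-\omega(\eps-\sigma)+\be(1-r-2\omega)\Big(v-\frac{v^2}2\Big)+\be(\lambda-1)\frac{v^2}2.
\]
Inserting~\eqref{eq:omega} and using $\eps-\sigma+\be(2v-v^2)=1-\sigma-\be(1-v)^2$, we obtain
\[
\frac{2\beta}{\be}C_1(v)=\be r\beta'(1-v)^2+(1-r)\Big[\be(2v-r-r^2)+2\eps(1-\sigma)(2v-v^2-r)\Big].
\]
Every term is nonnegative for $v\in[r,1]$.

\emph{Second case: $u\ge T/2$.} Write $v=rs$, with $s\in[r,1]$. Now
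\[
\sigma^{-2k}X=(1+g(rs)\zeta)(\eps+\be s+\eps g(s)\zeta)-\eps\kappa\sigma r(1+(\eps-\sigma)\zeta)-\tfrac12\be rs^2(1+\eps\zeta).
\]
Let $\sigma^{-2k}(\lambda Y-X)=D_0(s)+D_1(s)\zeta+D_2(s)\zeta^2$. Taking $k=0$, for which $\zeta=0$, shows that $D_0=X(0)-X(u)\ge0$. Next,
\[
D_2(s)=g(rs)\big[(1-\omega)g(rs)-\eps g(s)\big].
\]
The bracket is affine in $s$. It equals $(1-r)[\be r-\omega(\eps+r)]$ at $s=1$ and $\eps(1-r)[\be-\omega(1+r)]$ at $s=r$. Both values are nonnegative by~\eqref{eq:omega}, so $D_2\ge0$.

It remains to consider
\[
D_1(s)=\lambda\Big[(1+\eps)g(rs)-\eps\kappa\sigma(\eps-\sigma)-\tfrac12\eps\be\sigma s^2\Big]-g(rs)(\eps+\be s)-\eps g(s)+\eps\kappa\sigma r(\eps-\sigma)+\tfrac12\eps\be rs^2.
\]
Increasing $k$ by one replaces $\zeta$ with $(1+\eps\zeta)/\sigma$, so $\zeta$ takes infinitely many values. Continuity of $\lambda Y-X$ at $u=T/2$ and $u=T$ therefore gives polynomial identities in $\zeta$. Their linear terms are
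\[
D_1(1)=C_1(r)\ge0,\qquad D_1(r)=\eps\sigma C_1(1)+2\eps C_2(1)\ge0.
\]
The second derivative $D_1''=\be r[\eps(1-\lambda r)-2\be]$ is constant. If it is nonpositive, $D_1$ is concave and the two endpoint values suffice. Otherwise, $\eps>2/3$ and $D_1$ is convex. Since $\be\le\beta$ and $\lambda\eps\le1-\omega\le1$,
\[
D_1'(1)=\be(1-r)\Big[\frac{r\be}\beta+r\lambda\eps-r-2\eps\Big]\le\be(1-r)(r-2\eps)<0.
\]
Thus $D_1$ is decreasing on $[r,1]$, and $D_1(s)\ge D_1(1)\ge0$.
\end{proof}

Under the hypotheses of (b) or (c), it follows that replication cannot achieve a lower mean or a lower percentile of the PAoI than alternating, once each scheme chooses its own best frame rate.

\section{Numerical Results}\label{sec:num}

The following values are direct evaluations of our formulas for two paths with $\mu_1=\mu_2=1$. For error-free alternating transmission, \eqref{eq:alt} reduces to
\[
\Pr(\Delta>x)=\frac{r(2-r^2)}{2-r}e^{-2\theta(x-T)},\qquad x\ge T.
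\]
At $\tau=1.1$, the 99th percentile is $4.46$, which agrees with the optimized value in~\cite{csp}.

With erasures, overtaking changes the conclusions. Take replicated transmission with $\eps=0.2$ and $\tau=1.7$. Then $\sigma\approx0.3088$, $h(4.2)\approx0.0987$, and $J(4.2)\approx0.0472$, and~\eqref{eq:rep} gives $\Pr(\Delta>5.9)\approx0.0099$. The 99th percentile is thus below $5.9$. The optimized values reported in~\cite{csp} are $6.76$ for replication and $6.10$ for splitting, and the latter is unaffected because split frames are decoded in order. The exact analysis therefore reverses the ranking of these two schemes.

The gap persists in the tail. The in-order formula for replication contains the system time of a single path with positive weight, so its exponent is at most $\theta$. By~\eqref{eq:unc}, the true exponent is $2\theta$ whenever $\sigma\ge\eps>0$.

Finally, for $\eps=0.2$, Theorem~\ref{th:load} gives the optimal load $0.8/\ln5\approx0.497$. This is consistent with the observation in~\cite{csp} that loads near $0.5$ minimize the worst-case PAoI.

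\section{Conclusions and future work}\label{sec:end}

We obtained the exact AoI and PAoI distributions of periodic multipath transmission over independent order-preserving paths with independent erasures, with no assumption on the order in which frames are decoded. For Markovian paths, they yield closed forms, the uncoded load with the best tail exponent, and a comparison between alternating and replication that holds at every percentile.

With erasures, the PAoI comparison is proved only for two identical paths, and its extension to more paths remains open. Correlated paths and schedulers that react to the queue lengths also fall outside our analysis, since they break the independence on which Theorem~\ref{th:main} rests.

\end{document}
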